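# A Short Proof of the Rate Region of Symmetric Broadcast Erasure Channels with Decentralized Caches and State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server delivers distinct files to $K$ users, each of whom has cached a random fraction $p$ of every file. Packets are erased independently at each user with a common probability $\delta<1$. The server learns the erasures through feedback, and the users know them at decoding time. Ghorbel, Kobayashi and Yang determined the optimal rate region of this system. We give a short, self-contained proof of their theorem, valid over every finite field. The proof rests on one observation: a single round of decentralized coded multicasting, sent with no protection against erasures, leaves a problem of the same kind in which the uncached fraction is multiplied by $\delta$. The optimal delivery time is then a sum of geometric series.

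## I. Introduction

Coded caching uses content stored at the receivers to make one transmission useful to several of them [2]. Suppose that each of $K$ users stores a random part of every file and leaves a fraction $\theta$ uncached. Over a perfect shared link, Maddah-Ali and Niesen [3] deliver one file to each user in $\theta+\theta^2+\dots+\theta^K$ file durations. Ghorbel, Kobayashi and Yang [1] replaced this link by a broadcast packet erasure channel (BPEC) with state feedback. For a cached fraction $p$, independent erasures of probability $\delta<1$ and distinct demands, they showed that the optimal rate region is governed by the weights

$$
w_k=\frac{(1-p)^k}{1-\delta^k},\qquad k=1,\dots,K .
$$

Their achievability proof builds on the $K$-phase algorithm of Gatzianas, Georgiadis and Tassiulas [4]; a related scheme was found independently by Wang [5]. That algorithm is decodable because it maintains, slot by slot, a basis for each user over a field with more than $K$ elements. The analysis in [1] sets up a recursion for the subphase lengths and solves an alternating binomial recursion for the rates of messages of every order. It then recombines these rates by a further induction and appeals to a description of the vertices of the region. The journal version [6] also treats some asymmetric networks, again through this algorithm and its subphase recursion. For the channel without caches, He, Yang and Piantanida [7] gave a joint source-channel scheme that needs no condition on the alphabet size.

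The objective of this work is to prove the theorem of [1] without this machinery. We start from the identity

$$
\sum_{k=1}^K w_k=\sum_{r=0}^{\infty}\ \sum_{k=1}^K \theta_r^{\,k},\qquad \theta_r=(1-p)\delta^r . \tag{1}
$$

The inner sum is the perfect-link delivery time at uncached fraction $\theta_r$. Our contribution is to show that (1) describes a scheme: one round of perfect-link delivery over the BPEC turns the parameter $\theta$ into $\theta\delta$ (Lemma 3). The reason is that a user lies outside the union of two independent random sets with probability equal to the product of the two separate probabilities. There is no recursion to solve and no basis to maintain, and neither higher-order rates nor vertices are needed.

The other ingredients are known.

- The rule that adds the receivers of a packet to its intended group comes from [4], [5].
- Serving a group with slightly more parities than its worst-informed member lacks is linear binning [9], [10]. Overheard signals are used in a similar way in [7].
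- Sending a description of what remains unresolved, and then decoding backwards, is classical in feedback coding [11], [12].
- The placement is treated as an initial phase in [1] and as an erasure side channel in [13].
- The converse is the genie argument of [1], [4], [5], written as one telescoping sum. Papadopoulos and Georgiadis [8] proved such a bound for more general side information.

Everything we use is proved below, apart from basic entropy properties and the inequalities of Fano and Chebyshev.

Section II gives the model and the theorem. Section III proves the converse and Section IV the achievability. Section V contains a numerical example and Section VI concludes. We write $[k]=\{1,\dots,k\}$, $X^n=(X_1,\dots,X_n)$, and $J\setminus k$ for $J\setminus\{k\}$. Entropies are measured in packets, that is, to the base $q$. We let $A_\theta$ denote a random subset of $[K]$ that **omits** each user independently with probability $\theta$.

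## II. System Model and Main Results

### A. System model and definitions

The server holds $N\ge K$ independent files, with $W_\ell$ uniform on $\mathbb F_q^{F_\ell}$. A packet is one element of $\mathbb F_q$. The users request distinct files, and we label the files so that user $k$ requests $W_k$. As in [6], the file sizes may differ, which gives unequal rates their meaning.

In slot $i$ the server sends a packet $X_i$. The state $S_i\subseteq[K]$ is the set of users who receive it. Thus $Y_{k,i}=X_i$ if $k\in S_i$, and $Y_{k,i}$ is an erasure otherwise. The states are independent copies of $A_\delta$ with $0\le\delta<1$, and they are independent of the files.

Let $Z_k$ be the cache content of user $k$. Let $\Pi$ record the positions of all cached packets, which are known to everyone. A scheme of length $n$ consists of encoders and decoders

$$
X_i=f_i(W^K,\Pi,S^{i-1}),\qquad \hat W_k=g_k(Y_k^n,Z_k,\Pi,S^n).
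$$

A nonnegative tuple $(R_1,\dots,R_K)$ is *achievable* if, for every $\epsilon>0$, there are file sizes and a scheme such that $F_k/n>R_k$ and $\Pr(\hat W_k\ne W_k)<\epsilon$ for all $k$. The probability is over the files, the placement and the states. The *optimal rate region* is the closure of the set of achievable tuples.

### B. Decentralized cache placement

Each cache has room for $M\in[0,N]$ files of average size, and we put $p=M/N$. Following [3], each user stores $\lfloor pF_\ell\rfloor$ packets of each file $W_\ell$, at uniformly random positions. These choices are independent across users and files, and independent of the file contents and the states.

### C. Main results

**Theorem 1** (Ghorbel, Kobayashi and Yang [1]). *In the model above, with decentralized placement and distinct demands, the optimal rate region consists of the nonnegative tuples satisfying*

$$
\sum_{k=1}^K \frac{(1-p)^k}{1-\delta^k}\,R_{\pi_k}\le 1 \tag{2}
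$$

*for every permutation $\pi$ of $[K]$.*

**Corollary 1.** *Let all files have $F$ packets and let the demands be distinct. As $F\to\infty$, the minimum number of slots for delivery with vanishing error probability is $F\sum_{k=1}^K w_k+o(F)$.*

The assumption $q>K$ of [1] is not needed. Moreover, the scheme for equal file sizes never uses that the demands are distinct. Hence Corollary 1 also gives the delivery time for the worst-case demand.

## III. Optimality of the Delivery Phase

By symmetry it suffices to prove (2) for the identity permutation. Consider a scheme with error probabilities below $\epsilon\le 1/2$, and define

$$
U_{k,i}=\big(\Pi,\ Z^k,\ W^{k-1},\ Y_1^{i-1},\dots,Y_k^{i-1},\ S^{i-1}\big).
$$

This is what users $1,\dots,k$ have observed before slot $i$, together with the first $k-1$ files.

Given $U_{k,1}$, the packets of $W_k$ cached by none of these users are still independent and uniform. Their expected number is at least $(1-p)^kF_k$. On the other hand, $U_{k,n+1}$ determines $\hat W_k$, so Fano's inequality applies. With $h$ the binary entropy function, we get

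$$
H(W_k\mid U_{k,1})\ge(1-p)^kF_k,\qquad H(W_k\mid U_{k,n+1})\le \epsilon F_k+h(\epsilon). \tag{3}
$$

The state $S_i$ is independent of $(W_k,X_i,U_{k,i})$. Slot $i$ reveals $S_i$, and it also reveals $X_i$ exactly when $S_i$ meets $[k]$. Therefore

$$
H(W_k\mid U_{k,i})-H(W_k\mid U_{k,i+1})=(1-\delta^k)\,I(W_k;X_i\mid U_{k,i}). \tag{4}
$$

For $k<K$, the variable $U_{k+1,i}$ contains $(W_k,U_{k,i})$, so $H(X_i\mid W_k,U_{k,i})\ge H(X_i\mid U_{k+1,i})$. Telescoping over $k$ gives

$$
\sum_{k=1}^K I(W_k;X_i\mid U_{k,i})\le H(X_i\mid U_{1,i})\le 1. \tag{5}
$$

Divide (4) by $1-\delta^k$ and sum over $i$ and $k$. By (3) and (5),

$$
\sum_{k=1}^K\frac{\big((1-p)^k-\epsilon\big)F_k-h(\epsilon)}{1-\delta^k}\le n. \tag{6}
$$

If $p=1$, then (2) is trivial. Otherwise take $\epsilon<(1-p)^K$, use $F_k>nR_k$, divide by $n$ and let $\epsilon\to0$. This yields (2) and proves the converse.

## IV. Achievability

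It is enough to treat requests of equal size.

**Proposition 1.** *Fix $\eta>0$. Suppose that each user wants $F$ packets of its file, at positions fixed in advance. These packets can be delivered in at most $F(w_1+\dots+w_K+\eta)$ slots, with error probability tending to zero as $F\to\infty$.*

To deduce the achievability in Theorem 1, take positive rates that satisfy all the inequalities (2) strictly. Such tuples are dense in the region. Relabel the users so that $R_1\ge\dots\ge R_K$, and set

$$
F_k=\lfloor nR_k\rfloor+1,\qquad D_j=F_j-F_{j+1}\ \ (j<K),\qquad D_K=F_K .
$$

Each $D_j$ is either identically zero or tends to infinity with $n$. Cut $W_k$ into pieces of sizes $D_k,\dots,D_K$. For each $j$ with $D_j>0$, apply Proposition 1 to users $1,\dots,j$ and their pieces of size $D_j$, ignoring the other users. The total number of slots is at most

$$
\sum_{j=1}^K D_j\,(w_1+\dots+w_j+\eta)=\sum_{k=1}^K w_kF_k+\eta F_1 ,
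$$

which is below $n$ for small $\eta$ and large $n$. Corollary 1 follows from Proposition 1 and (6).

It remains to prove Proposition 1. Below, "w.h.p." means with probability tending to one as $F\to\infty$, and all $o(F)$ terms are deterministic.

### A. Coded multicasting revisited

A *task* consists of a list $V_J$ of packets, called a *pool*, for each nonempty $J\subseteq[K]$. The server knows all the pools. The goal is for each user $k$ to learn $V_J$ for every $J\ni k$. Each packet has a set of *holders*, who have cached or received it. A user $k\in J$ *misses* a packet of $V_J$ if it is not one of its holders.

The pool sizes and holder sets will always be functions of $\Pi$ and the past states. The server therefore knows them when it encodes, and the users know them when they decode.

A task has *level $\theta$* if, w.h.p., for all $J$ and all $k\in J$, user $k$ misses at most

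$$
F\,\Pr(A_\theta=J\setminus k)+o(F) \tag{7}
$$

packets of $V_J$. The probability in (7) depends only on $|J|$, so it is the same for all $k\in J$.

We need two routine facts. The first says that a pool can be served at essentially the cost of its worst-informed member.

**Lemma 1.** *Suppose that each of at most $K$ users knows all but at most $t$ coordinates of a vector $V$ over $\mathbb F_q$. There is a matrix $G$ with $t+K$ rows, chosen without reference to the values in $V$, such that each of these users can recover $V$ from $GV$ and the coordinates it knows.*

*Proof.* Appendix A. ∎

The second says that the caching problem is a task.

**Lemma 2.** *In the setting of Proposition 1, for each user $k$ and each packet it wants, let $A$ be the set of users who cached that packet. Enter the packet in $V_{A\cup\{k\}}$ with holders $A$. The resulting task has level $1-p$, and completing it delivers all the wanted packets.*

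*Proof.* Appendix B. ∎

### B. Proposed delivery scheme

Given a task of level $\theta$, let $t_J$ be the bound (7), rounded up and taken to be the same for all $k\in J$. One *round* consists of two steps.

1. For each $J$, take the matrix $G_J$ of Lemma 1 with $t=t_J$. Send each of the $n_J=t_J+K$ packets of $G_JV_J$ **once**.
2. Form a new task from the packets just sent. If a packet was sent for the group $I$ and received by the set $S$, enter it in the new pool $V'_{I\cup S}$ with holders $S$.

If some user in $J$ misses more than $t_J$ packets of $V_J$, the server sends $n_J$ zeros instead and we count an error. This event has vanishing probability.

For example, let $K=3$ and count the packets of $V'_{\{1,2\}}$ missed by user 1. They were sent either for $\{1\}$ and received by user 2 alone, or for $\{1,2\}$ and erased at users 1 and 3. Up to $o(F)$, their expected number is

$$
F\theta^3\cdot\delta^2(1-\delta)+F\theta^2(1-\theta)\cdot\delta^2=F(\theta\delta)^2(1-\theta\delta).
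$$

This is (7) with $\theta\delta$ in place of $\theta$. The same happens in general.

**Lemma 3.** *A round applied to a task of level $\theta$ takes $F\sum_{k=1}^K\theta^k+o(F)$ slots and produces a task of level $\theta\delta$. Unless an error was counted, completing the new task completes the old one.*

*Proof.* *Decoding.* Let $k\in I$. Every packet of $G_IV_I$ enters a new pool whose index contains $k$. Once the new task is complete, user $k$ therefore knows $G_IV_I$, and it recovers $V_I$ by Lemma 1.

*Length.* Group the sets $J$ by their smallest element $k$. As $J$ runs over one group, $J\setminus k$ runs over all sets disjoint from $[k]$. Hence

$$
\sum_J n_J=F\sum_{k=1}^K\Pr\big(A_\theta\cap[k]=\emptyset\big)+o(F)=F\sum_{k=1}^K\theta^k+o(F).
$$

*Level.* Fix $J$ and $k\in J$. A packet sent for $I$ and received by $S$ enters $V'_J$ and is missed by $k$ exactly when $I\cup S=J$ and $k\notin S$. Equivalently, $k\in I$ and $(I\setminus k)\cup S=J\setminus k$. Let $S$ be a channel state independent of $A_\theta$. The expected number of such packets is

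$$
\begin{aligned}
&\sum_{I\ni k} n_I\,\Pr\big((I\setminus k)\cup S=J\setminus k\big)\\
&\qquad=F\sum_{I\ni k}\Pr(A_\theta=I\setminus k)\,\Pr\big((I\setminus k)\cup S=J\setminus k\big)+o(F)\\
&\qquad=F\,\Pr(A_\theta\cup S=J\setminus k)+o(F)\\
&\qquad=F\,\Pr(A_{\theta\delta}=J\setminus k)+o(F).
\end{aligned}
$$

The first equality is the definition of $n_I$. The second follows by conditioning on $A_\theta$, since values containing $k$ contribute nothing. The third holds because $A_\theta\cup S$ omits each user independently with probability $\theta\delta$.

The lengths $n_I$ are deterministic, so the count is a sum of $O(F)$ independent indicators, one per slot. By Chebyshev's inequality, w.h.p. it exceeds its mean by at most $F^{2/3}$. A union bound over the finitely many pairs $(J,k)$ finishes the proof. ∎

*Proof of Proposition 1.* Start from the task of Lemma 2 and run a fixed number $m\ge1$ of rounds. By Lemma 3, the level after $r$ rounds is $\theta_r=(1-p)\delta^r$.

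Summing (7) over $J\ni k$ shows that, w.h.p., user $k$ misses at most $\theta_mF+o(F)$ packets in the last task. For each user in turn, repeat each of these packets until that user receives it. The waiting times are independent geometric variables of mean $1/(1-\delta)$. By Chebyshev's inequality, a budget of $K\theta_mF/(1-\delta)+o(F)$ slots suffices w.h.p.

This completes the last task. By Lemma 3, applied backwards $m$ times, it w.h.p. completes the first one. By (1), the total number of slots is

$$
F\sum_{r=0}^{m-1}\sum_{k=1}^K\theta_r^{\,k}+\frac{K\theta_mF}{1-\delta}+o(F)\ \le\ F\left(\sum_{k=1}^K w_k+\frac{K\delta^m}{1-\delta}\right)+o(F). \tag{8}
$$

Choosing $m$ with $K\delta^m/(1-\delta)<\eta$ proves Proposition 1, and with it Theorem 1. ∎

## V. Numerical Example

Take $K=3$ and $p=\delta=1/2$. The optimal delivery time is $1+\frac13+\frac17\approx1.476$ file durations. The table evaluates the left side of (8), divided by $F$, in the limit $F\to\infty$.

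| Number of rounds $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Time spent in the rounds | 0.875 | 1.203 | 1.346 | 1.412 | 1.445 | 1.460 |
| Total, with final repetitions | 2.375 | 1.953 | 1.721 | 1.600 | 1.538 | 1.507 |

The first round lasts as long as the entire delivery of [3] over a perfect link. Each further round roughly halves the gap to the optimum.

## VI. Conclusions

We have reproved the rate region of [1] for equal decentralized caches, independent erasures of a common probability, and distinct demands. In this setting, one round of transmission acts on the delivery problem like a further independent random placement. This accounts for the weight $(1-p)^k/(1-\delta^k)$: it is the perfect-link weight $\theta^k$, summed over the levels $\theta=(1-p)\delta^r$. The argument uses the symmetry between users in (7), and we make no claim about the asymmetric cases treated in [6].

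## Appendix: Elements of Proofs

### A. Proof of Lemma 1

Suppose that two values of $V$ are consistent with $GV$ and with the coordinates known to some user. Then they differ by a nonzero vector in $\ker G$ supported on that user's unknown positions. Over all users, fewer than $Kq^t$ nonzero vectors have such a support. A uniformly random $G$ annihilates each of them with probability $q^{-(t+K)}$. Since $Kq^{-K}<1$, some $G$ annihilates none. All parties use the first such matrix in a fixed ordering. ∎

### B. Proof of Lemma 2

Every packet wanted by user $k$ lies in a pool whose index contains $k$, so completing the task delivers it.

An entry made for user $j$ can be missed only by $j$. Thus the entries of $V_J$ missed by $k\in J$ are exactly those of its $F$ wanted packets whose set of caching users is $J\setminus k$.

As $F\to\infty$, and hence $F_k\to\infty$, a given user caches one given packet of $W_k$ with probability tending to $p$. It caches two given packets with probability tending to $p^2$. The users choose independently, so the caching sets of two distinct packets converge jointly in law to two independent copies of $A_{1-p}$. This joint law is the same for every pair of packets.

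The number of missed entries, divided by $F$, therefore has mean tending to $\Pr(A_{1-p}=J\setminus k)$ and variance tending to zero. Chebyshev's inequality gives (7) with $\theta=1-p$. ∎
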